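# The VC-Dimension versus the Statistical Capacity: A Proof by One Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the theorem of Ji and Psaltis that relates the statistical lower epsilon-capacity of a class of networks to its VC-dimension $d$. The theorem says that, for independent samples from one distribution and an error tolerance lying $\epsilon'$ below the optimal error rate, the capacity is at most $Ad$, where $A$ depends on $\epsilon'$ alone. The usual route passes through the Vapnik–Chervonenkis inequality, and hence through a doubled sample, symmetrization, a concentration bound and Sauer's lemma. Here a single induction on the number of samples is followed by Markov's inequality.

The original probability bounds are recovered for every sample size, with smaller constants. As an illustration, the relationship is applied to a single neuron with binary weights.

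## 1 Introduction

The statistical capacity counts the random samples that a network can be trained to fit. The VC-dimension $d$ controls how many samples are needed before training errors reflect true errors. Ji and Psaltis (1992) connected the two by the relation

$$C_\epsilon^-\le Ad. \tag{1}$$

Here the samples are independent and identically distributed, and the tolerance $\epsilon$ lies $\epsilon'$ below either the best error rate in the class or the Bayes error. The constant $A$ depends only on $\epsilon'$. Their main theorem (Theorem 2, both there and here) is the probability bound behind (1). All of its difficulty lies in the inequality of Vapnik and Chervonenkis (1971), which they state as their Theorem 1.

The shortest proofs of that inequality known to us have five steps:

1. Introduce a second, "ghost" sample.
2. Exchange the two samples at random.
3. Condition on both samples and sum over the error patterns that occur on them.
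4. Apply a Hoeffding-type bound to each pattern.
5. Count the patterns by the lemma of Sauer (1972) and Shelah (1972), which needs its own proof.

See Devroye and Lugosi (2001) for a textbook account, and Portier (2026) for a recent version using exponential moments. Catoni (2004) avoids the usual symmetrization but keeps a shadow sample and the pattern count.

In this work we show that the induction used for step 5 can be run on an expectation instead of a count, after which steps 1–4 are not needed. The reason is that the quantity $1+P_e(s)-e_s(z)$, where $e_s(z)$ indicates an error of the network $s$ on the sample $z$ and $P_e(s)$ is its mean, is a sum of two terms. One is the indicator that $s$ is right on a random sample. The other is the probability that $s$ is wrong on a random sample. These terms select the two subclasses into which the induction splits the class.

Several ingredients are borrowed. The splitting step is the one in the standard proof of Pajor's (1985) form of Sauer's lemma. Probabilities of shattering random points, and their behavior under this split, were used for sequential prediction by Goel, Hanneke, Moran and Shetty (2023), following Hanneke (2012). Hanneke and Shaeiri (2026) use weighted shattering to bound cardinalities and packing numbers. For a single network, the product (4) below is the betting capital familiar from mean estimation (Waudby-Smith and Ramdas, 2024). What we have not found in earlier work is the recursion (6), which joins these ingredients.

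## 2 A Direct Proof of the Relationship

### 2.1 Definitions

Let $S$ be a nonempty class of networks of one architecture, with outputs $\pm1$ and finite VC-dimension $d$. Let $z,z_1,z_2,\dots$ be independent labeled samples $(x,y)$, $y=\pm1$, from one arbitrary distribution. Put $e_s(z)=1$ if the network $s$ misclassifies $z$, and $e_s(z)=0$ otherwise. The true error and the training error are

$$P_e(s)=\mathbb E\,e_s(z),\qquad \hat r(s)=\frac1M\sum_{i=1}^M e_s(z_i).$$

Write $P_{eo}=\inf_{s\in S}P_e(s)$, and let $P_{be}\le P_{eo}$ be the Bayes error.

Let $s_1\in S$ be constructed from $z_1,\dots,z_M$ by any rule, and fix $0<\eta<1$. The statistical capacity $C_\epsilon^-$ is the largest $M\ge1$ for which

$$\Pr(\hat r(s_1)\le\epsilon)\ge1-\eta, \tag{2}$$

and is $0$ if there is none. Ji and Psaltis take $\eta$ arbitrarily small. They state their bounds in terms of

$$h(2M;d,\epsilon')=\begin{cases}1,&2M\le d,\\[2pt] \min\Big\{1,\ 6\dfrac{(2M)^d}{d!}\,e^{-\epsilon'^2M/8}\Big\},&2M>d.\end{cases} \tag{3}$$

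Their constant $A$, which locates the transition of $h$, is the larger root of $\ln(2A)+1=\epsilon'^2A/8$.

A subclass $T\subseteq S$ *shatters* $(z_1,\dots,z_j)$ if its members produce all $2^j$ error patterns on these samples. Let $q_j(T)$ be the probability of this event. In particular, $q_0(T)$ is $1$ for nonempty $T$ and $0$ for empty $T$. Once the labels are fixed, error patterns correspond one-to-one to output patterns. Hence $q_j(T)=0$ for $j>d$.

We make the usual measurability convention that the weights range over a Borel set and that the output is a Borel function of weights and input, as it is for threshold networks. Subclasses are taken to be Borel. Projections of Borel sets are universally measurable, so the suprema and shattering events below can be integrated, in any order. No other property of networks is used in this section.

### 2.2 The Sample Bound for Generalization

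Fix $0<\theta\le1$ and define

$$G_M(s)=\prod_{i=1}^M\Big(1+\theta\big(P_e(s)-e_s(z_i)\big)\Big),\qquad \Phi_M(T)=\mathbb E\sup_{s\in T}G_M(s), \tag{4}$$

with $\sup\emptyset=0$. Each factor is nonnegative and has mean one. The next lemma limits what can be gained by choosing $s$ after seeing the samples.

**Lemma 1** *For every subclass $T$ and every $M\ge0$,*

$$\Phi_M(T)\le\sum_{j\ge0}\binom Mj\theta^j q_j(T). \tag{5}$$

*Proof.* We use induction on $M$, for all $T$ at once. For $M=0$ both sides equal $q_0(T)$.

A sample $z$ splits $T$ into the networks $T_z^0$ that are right on $z$ and the networks $T_z^1$ that are wrong on it. For $s\in T$, the last factor of $G_{M+1}(s)$ equals

$$(1-\theta)+\theta\,\mathbf 1\big[s\in T^0_{z_{M+1}}\big]+\theta\,\mathbb E_z\mathbf 1\big[s\in T^1_z\big].$$

Multiplying by $G_M(s)\ge0$ and bounding each term by its supremum gives

$$\sup_T G_{M+1}\le(1-\theta)\sup_T G_M+\theta\sup_{T^0_{z_{M+1}}}G_M+\theta\,\mathbb E_z\sup_{T^1_z}G_M.$$

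The samples $z_{M+1}$ and $z$ have the same distribution and are independent of $z_1,\dots,z_M$. Taking expectations, we get

$$\Phi_{M+1}(T)\le(1-\theta)\Phi_M(T)+\theta\,\mathbb E_z\big[\Phi_M(T_z^0)+\Phi_M(T_z^1)\big]. \tag{6}$$

If one of $T_z^0,T_z^1$ shatters $(z_1,\dots,z_j)$, then so does $T$. If both do, then $T$ also shatters $(z_1,\dots,z_j,z)$. Therefore

$$\mathbb E_z\big[q_j(T_z^0)+q_j(T_z^1)\big]\le q_j(T)+q_{j+1}(T). \tag{7}$$

Insert the induction hypothesis into (6), and apply (7) and then Pascal's rule:

$$\Phi_{M+1}(T)\le\sum_{j\ge0}\binom Mj\theta^j\big(q_j(T)+\theta q_{j+1}(T)\big)=\sum_{j\ge0}\binom{M+1}j\theta^jq_j(T).\qquad\blacksquare$$

A network whose training error is misleadingly low has a large product $G_M$, so the lemma bounds the chance that such a network exists. We take $\epsilon'\le1$, since larger deviations cannot occur.

**Theorem 1** *For $M\ge1$ and $0<\epsilon'\le1$,*

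$$\Pr\Big(\sup_{s\in S}\big(P_e(s)-\hat r(s)\big)\ge\epsilon'\Big)\le B_M:=e^{-\epsilon'^2M/4}\sum_{j=0}^d\binom Mj\Big(\frac{\epsilon'}2\Big)^j, \tag{8}$$

*and*

$$\Pr\Big(\sup_{s\in S}\big|P_e(s)-\hat r(s)\big|\ge\epsilon'\Big)\le\min\{1,2B_M\}\le h(2M;d,\epsilon'). \tag{9}$$

*Proof.* Take $\theta=\epsilon'/2$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$,

$$\ln G_M(s)\ge M\theta\big(P_e(s)-\hat r(s)\big)-M\theta^2 .$$

On the event in (8) we thus have $\sup_S G_M\ge e^{\epsilon'^2M/4}$. Markov's inequality and Lemma 1 give (8), because $q_j\le1$ for all $j$ and $q_j=0$ for $j>d$.

Reversing all labels replaces $e_s$ by $1-e_s$. So (8) also bounds deviations of the opposite sign, which gives the first inequality in (9).

The second inequality is trivial when $2M\le d$. When $2M>d$, the numbers $(2M)^j/j!$ increase for $0\le j\le d$, so

$$2\sum_{j=0}^d\binom Mj\Big(\frac{\epsilon'}2\Big)^j\le2\sum_{j=0}^d\frac{(2M)^j}{j!}\,4^{-j}\le\frac83\,\frac{(2M)^d}{d!}.$$

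Comparison with (3) completes the proof. $\blacksquare$

The proof shows that the factor $6$ in $h$ can be lowered to $8/3$ while the exponent is doubled.

### 2.3 The Relationship between $d$ and $C_\epsilon^-$

We can now state the theorem of Ji and Psaltis together with relation (1). Their hypothesis $P_{be}>0$ serves only to make the statement nontrivial, and is omitted.

**Theorem 2** *Let $s_1\in S$ be constructed in any way from $M\ge1$ independent samples from one distribution, and let $0<\epsilon'\le1$. For both $\epsilon=P_{eo}-\epsilon'$ and $\epsilon=P_{be}-\epsilon'$,*

$$\Pr(\hat r(s_1)\le\epsilon)\le\min\{1,B_M\}\le h(2M;d,\epsilon'), \tag{10}$$

*and*

$$C_\epsilon^-\le\frac8{\epsilon'^2}\Big(d\ln\frac4{\epsilon'}+\ln\frac1{1-\eta}\Big). \tag{11}$$

*In particular, if $d\ge1$ and $\eta\le\frac12$, then*

$$C_\epsilon^-\le\frac{8\ln(8/\epsilon')}{\epsilon'^2}\,d\le Ad. \tag{12}$$

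*Proof.* Since $P_e(s_1)\ge P_{eo}\ge P_{be}$, the event $\hat r(s_1)\le\epsilon$ implies $P_e(s_1)-\hat r(s_1)\ge\epsilon'$. So (10) follows from Theorem 1.

For $j\le d$ we have $(\epsilon'/2)^j\le(4/\epsilon')^d(\epsilon'^2/8)^j$. By the binomial theorem,

$$B_M\le e^{-\epsilon'^2M/4}\Big(\frac4{\epsilon'}\Big)^d\Big(1+\frac{\epsilon'^2}8\Big)^M\le\Big(\frac4{\epsilon'}\Big)^de^{-\epsilon'^2M/8}. \tag{13}$$

Any $M$ satisfying (2) has $B_M\ge1-\eta$. Taking logarithms in (13) gives (11), and hence the first inequality in (12).

Finally, $\ln(2a)+1-\epsilon'^2a/8$ is positive at $a=8/\epsilon'^2$ and negative for large $a$, so $A>8/\epsilon'^2$. Therefore $\epsilon'^2A/8=\ln(2eA)>\ln(8/\epsilon')$. $\blacksquare$

For $\epsilon'\le\frac12$, the explicit coefficient of $d$ in (12) is at most $32\ln(1/\epsilon')/\epsilon'^2$.

The estimate (13) also confirms that $Ad$ is a universal sample bound for generalization. For $M\ge Ad$ it gives

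$$B_M\le(4/\epsilon')^d(2eA)^{-d}\le(\epsilon'/4e)^d\le10^{-d}.$$

By (9), with probability at least $1-2\cdot10^{-d}$, every network in $S$ then has training error within $\epsilon'$ of its true error.

When the labels are fair coin tosses independent of the inputs, every classifier has true error $\frac12$. The capacity then measures memorization alone.

**Corollary 1** *For such labels, if $d\ge1$, $\eta\le\frac12$ and $0<\epsilon'\le\frac12$, then*

$$C^-_{\frac12-\epsilon'}\le\frac{8\ln(8/\epsilon')}{\epsilon'^2}\,d\le Ad. \tag{14}$$

## 3 Bounds for the VC-Dimension of a Neuron with Binary Weights

Ji and Psaltis use their corollary to bound $d$ from below, by exhibiting a rule that stores many randomly labeled samples. We illustrate the method with their rule for one neuron with $N$ weights $\pm1$ and zero threshold. Their finer capacity estimates for particular networks (their Theorems 3 and 4) are separate computations and are not reproved here.

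Let the input coordinates $x_i^{(m)}$ and the labels $y_m$ be independent fair signs. Take $M=2k+1$ samples and set

$$w_i=\operatorname{sgn}\sum_{m=1}^M y_mx_i^{(m)}.$$

For fixed $m$, the $N$ signs $y_mx_i^{(m)}w_i$ are independent. Their common mean $\mu$ is the probability that the other $2k$ terms of the sum cancel, so $\mu=\binom{2k}k4^{-k}\ge1/\sqrt{2M}$. Sample $m$ is classified correctly when these $N$ signs have a positive sum. Chebyshev's inequality therefore gives

$$\mathbb E\,\hat r(s_1)\le\frac1{N\mu^2}\le\frac{2M}N.$$

For odd $M\le N/16$, Markov's inequality yields $\Pr(\hat r(s_1)\le\frac14)\ge\frac12$. Thus $C^-_{1/4}\ge N/16-2$ when $\eta=\frac12$. Corollary 1 turns this into a lower bound on the VC-dimension $d_1$ of the class, and the number $2^N$ of weight vectors gives an upper bound:

$$\frac{N/16-2}{128\ln32}\le d_1\le N.$$

This recovers their conclusion that $d_1$ is of order $N$.

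## 4 Discussions

The relationship between capacity and VC-dimension has been reduced to the two parallel inequalities (6) and (7). Three comments compare this with earlier arguments.

1) The induction in Lemma 1 has the same shape as the usual proof of Sauer's lemma, which the classical argument needs as just one of its steps. Of the ghost sample, only one exchange of a supremum with an average over a single point remains. The concentration step has become the deterministic inequality $\ln(1+u)\ge u-u^2$. No samples are permuted, no random signs are introduced, and no error patterns are counted.

2) The method loses nothing in the leading term of the exponent. The numbers $P_e(s)-e_s(z_i)$, $i\le M$, have average $\Delta=P_e(s)-\hat r(s)$ and empirical variance at most $\frac14$. For $\theta<1$, Taylor's theorem about $\Delta$ gives

$$\frac1M\ln G_M(s)\ge\ln(1+\theta\Delta)-\frac{\theta^2}{8(1-\theta)^2}.$$

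Take $\theta=4\epsilon'/(1+4\epsilon')$. The subtracted term is then $2\epsilon'^2$, and $\ln(1+\theta\epsilon')\ge4\epsilon'^2/(1+2\epsilon')^2\ge4\epsilon'^2-16\epsilon'^3$. By Lemma 1, the probability in (8) is at most

$$e^{-(2\epsilon'^2-16\epsilon'^3)M}\sum_{j=0}^d\binom Mj(4\epsilon')^j.$$

As $\epsilon'\to0$, this exponent agrees to leading order with Hoeffding's exponent $2\epsilon'^2M$ for a single network.

3) Like the constant of Ji and Psaltis, the coefficient in (12) contains a factor logarithmic in $1/\epsilon'$. This factor can be removed by the longer method of chaining (see Talagrand, 1994). That refinement is not part of their theorem and is not obtained here.
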